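\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\Hae}{H^{\infty}_{\mathrm{ae}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ann}{\operatorname{Ann}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Coherence and greatest common divisors]{Coherence and greatest common divisors in commutative Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

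\begin{abstract}
Many Banach algebras of stable transfer functions have been shown, one at a time, not to be coherent rings or not to be GCD domains. We prove that in the separable case there are no infinite-dimensional exceptions:
\begin{enumerate}
\item A separable commutative unital complex Banach algebra is coherent if and only if it is finite-dimensional.
\item It is a GCD domain if and only if it is $\mC$.
\end{enumerate}
Without assuming separability, we then consider the closed subalgebras of the Hardy algebra $H^\infty$ that contain the disc algebra. One of them is the proper subalgebra $\Hae$ of functions having a limit at almost every boundary point. We show:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Hae$ is the smallest of these algebras that is a GCD domain.
\item $\Hae$ is also the smallest of them that is coherent and satisfies the corona theorem.
\end{enumerate}
\end{abstract}
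\maketitle

\section{Introduction}

The purpose of this article is to find out how small a Banach algebra can be if it is to have two properties that matter in the factorization approach to control theory: coherence, and the existence of greatest common divisors. All Banach algebras are complex, commutative and unital, unless we say otherwise.

In the factorization approach one fixes an integral domain $R$ of stable transfer functions, and regards plants as matrices over its field of fractions. The Hardy algebra $H^\infty$ of bounded holomorphic functions in the open right half-plane $\mC_{\scriptscriptstyle>0}$ is well suited to this, since it is coherent \cite{MVR} and a GCD domain \cite{vR}. However, most of its elements model no physical system. This led Frentz and Sasane \cite{FS} to study the smaller algebra $A_0+AP_+$. Here $A_0$ consists of the functions in $H^\infty$ that are continuous on the closed half-plane and vanish at infinity, and $AP_+$ is the closed span of the delays $e^{-st}$, $t\geq0$. They showed that $A_0+AP_+$ has a corona theorem and is projective free, but that it is neither coherent nor a GCD domain.

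This is one of a long series of negative results. Noncoherence was proved for the disc algebra by McVoy and Rubel \cite{MVR}, for the Wiener algebra $W^+$ by Mortini and von Renteln \cite{MR}, and for the causal Wiener algebra $\mathcal{A}_+$ by Sasane \cite{Sas}. Algebras in several variables were treated in \cite{Am,Hi,MS}, and greatest common divisors were studied in \cite{MRu}. The most general result known to us is due to Mortini \cite{Mo}. It gives the noncoherence of every closed algebra between $P(K)$ and $C(K)$, where $K\subset\mC^n$ is compact and its polynomial hull has no isolated points. For $n=1$ he needs only that $K$ is infinite, and he guesses that the same holds for all $n$.

The proofs of these results use the function theory of the algebra at hand, typically a peak point, a bounded approximate identity and a discontinuous multiplier. Our first two theorems show that for separable algebras no such structure is needed.

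\begin{theorem}\label{thmcoh}
A separable commutative unital complex Banach algebra is coherent if and only if it is finite-dimensional.
\end{theorem}

\begin{theorem}\label{thmgcd}
A separable commutative unital complex Banach algebra is a GCD domain if and only if it is isomorphic to $\mC$.
\end{theorem}

Theorem~\ref{thmcoh} applies to algebras of smooth or quasianalytic functions, to weighted convolution algebras, and to radical algebras with an identity adjoined. With the usual definition of coherence (Definition~\ref{defcoh}), it confirms Mortini's guess. It is the counterpart for coherent rings of the theorem of Grauert and Remmert \cite{GR} that a Noetherian Banach algebra is finite-dimensional; see also \cite{ST,FT,DZ}. In contrast to that theorem, it needs both separability and commutativity (Remark~\ref{sharp}).

The algebra $A_0+AP_+$ is not separable. So it remains to ask whether some nonseparable algebra between it and $H^\infty$, other than $H^\infty$ itself, has the two properties. Such an algebra exists, and there is a canonical choice.

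\begin{definition}
We denote by $\Hae$ the set of all $f\in H^\infty$ for which the unrestricted limit
\[
\lim_{\mC_{\scriptscriptstyle>0}\ni s\to i\omega}f(s)
\]
exists for almost every $\omega\in\mathbb{R}$.
\end{definition}

Equivalently, the frequency response $\omega\mapsto f(i\omega)$ agrees almost everywhere with a bounded, locally Riemann integrable function. The set $\Hae$ is a closed subalgebra of $H^\infty$ containing $A_0+AP_+$. It is a proper subalgebra, because it omits every Blaschke product whose zeros accumulate at all points of the imaginary axis.

\begin{theorem}\label{thmae}
The corona theorem holds for $\Hae$, and the kernel of every finite matrix over $\Hae$ is a free module of finite rank. In particular, $\Hae$ is a coherent, projective free GCD domain.
\end{theorem}

\begin{theorem}\label{thmmin}
Let $R$ be a closed subalgebra of $H^\infty$ containing $\mC+A_0$. Suppose that one of the following holds:
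\begin{itemize}
\item[(a)] $R$ is a GCD domain.
\item[(b)] $R$ is coherent and the corona theorem holds for $R$.
\end{itemize}
Then $\Hae\subset R$.
\end{theorem}

We do not know whether the corona hypothesis in (b) can be omitted.

Every scalar plant over a domain $R$ has a weakly coprime factorization exactly when $R$ is a GCD domain; see \cite{Q} and the introduction of \cite{FS}. Our results therefore have the following meaning for the stabilization problem:
\begin{enumerate}
\item Over each separable Banach algebra that is an integral domain other than $\mC$, some scalar plant has no weakly coprime factorization.
\item Among the closed algebras between $A_0+AP_+$ and $H^\infty$, there is a smallest one over which all scalar plants have such factorizations, namely $\Hae$.
\end{enumerate}

The idea behind Theorems~\ref{thmcoh} and \ref{thmgcd} is to measure plants by the gap between their graphs, as one does in robust control. Over a separable algebra, the finitely generated graphs form a separable set for the gap. Baire's theorem then gives a plant near which the graph hardly moves, and a Schwarz lemma turns this into a strong algebraic restriction.

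The article is arranged as follows:
\begin{enumerate}
\item Section~\ref{prel} contains the definitions and the known results that we use.
\item Section~\ref{secschwarz} gives the Schwarz lemma for subspaces of a Banach space.
\item Section~\ref{secclosure} applies it to the closure of a finitely generated ideal.
\item Sections~\ref{seccoh} and \ref{secgcd} contain the proofs of Theorems~\ref{thmcoh} and \ref{thmgcd}.
\item Sections~\ref{seccorona} and \ref{secfree} contain the proof of Theorem~\ref{thmae}.
\item Section~\ref{secmin} contains the proof of Theorem~\ref{thmmin}.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

Rings are commutative with identity. For ideals $I,J$ of a ring $R$ and $g\in R$, we write
\[
(I:g)=\{y\in R:yg\in I\},\qquad (I:J)=\{y\in R:yJ\subset I\},\qquad \Ann(g)=(0:g).
\]

\begin{definition}\label{defcoh}
A ring $R$ is \emph{coherent} if the kernel of every $R$-linear map $R^n\to R$ is finitely generated.
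\end{definition}

By a theorem of Chase \cite{Ch}, each of the following is equivalent to coherence:
\begin{enumerate}
\item $(I:g)$ is finitely generated for all finitely generated ideals $I$ and all $g\in R$.
\item Every $\Ann(g)$ is finitely generated, and so is the intersection of any two finitely generated ideals.
\end{enumerate}
The definitions in \cite{FS,Mo} leave out the condition on annihilators, which is automatic in an integral domain. If $R$ is coherent and $I,J$ are finitely generated, then so is $(I:J)$, by (1) and (2).

\begin{definition}
An integral domain is a \emph{GCD domain} if any two of its elements have a greatest common divisor. A ring is \emph{projective free} if its finitely generated projective modules are free. The \emph{corona theorem holds} for a unital subalgebra $R$ of $H^\infty$ if any $f_1,\dots,f_m\in R$ with $\inf(|f_1|+\dots+|f_m|)>0$ generate $R$ as an ideal.
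\end{definition}

A domain $R$ is a GCD domain if and only if the intersection of any two principal ideals is principal. Equivalently, $(aR:g)$ is principal for all $a,g\in R$ with $a\neq0$.

Now let $R$ be a Banach algebra. Suppose that $k_1,\dots,k_m$ generate, algebraically, a closed submodule $K$ of a Banach $R$-module. By the open mapping theorem, there is a constant $C$ such that
\begin{equation}\label{omt}
\text{every }k\in K\text{ can be written as }k=\sum_{j=1}^m r_jk_j\text{ with }\sum_{j=1}^m\|r_j\|\leq C\|k\|.
\end{equation}
An ideal $I$ with generators $a_1,\dots,a_m$ need not be closed, but it carries the \emph{range norm}
\[
|x|_I=\inf\Big\{\sum_{j=1}^m\|r_j\|:x=\sum_{j=1}^m r_ja_j\Big\}.
\]
With this norm $I$ is a quotient of $R^m$. So it is a Banach $R$-module, separable if $R$ is, and the inclusion $I\to R$ is continuous.

\begin{definition}
For closed subspaces $M,N$ of a Banach space, put
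\[
\delta(M,N)=\sup\{\dist(x,N):x\in M,\ \|x\|\leq1\}.
\]
The \emph{gap} between $M$ and $N$ is $\widehat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}$.
\end{definition}

We refer to \cite[Chapter IV]{Ka} for this notion. It follows from the definition that $\delta\leq1$ and
\begin{equation}\label{triangle}
\delta(L,N)\leq\delta(L,M)+\delta(M,N)+\delta(L,M)\,\delta(M,N).
\end{equation}
Hence $\delta$ is continuous in each variable with respect to $\widehat\delta$. Also, if $S$ is a bounded operator and $(1+S)M\subset N$, then $\delta(M,N)\leq\|S\|$.

We shall use the following theorem of Ferreira and Tomassini \cite{FT}. A shorter proof is given in \cite{DZ}.

\begin{theorem}\label{FT}
If every maximal ideal in the Shilov boundary of a commutative unital complex Banach algebra is finitely generated, then the algebra is finite-dimensional.
\end{theorem}

We write $\mD$ for the open unit disc and $\mT$ for its boundary. From Section~\ref{seccorona} on, we move to $\mD$ by the map $z=(s-1)/(s+1)$. Then $\mC+A_0$ becomes the disc algebra $A(\mD)$, and $\Hae$ becomes the algebra of bounded holomorphic functions on $\mD$ with an unrestricted limit at almost every point of $\mT$. For the scalar theory of Hardy spaces we refer to \cite{Ga,Ho}. We also need two classical vector-valued results. The first is due to Wiener and Masani \cite{WM}, and the second is the Beurling--Lax--Halmos theorem \cite{He}.

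\begin{theorem}\label{WM}
Let $\Omega$ be a bounded measurable $k\times k$ matrix function on $\mT$, positive definite almost everywhere, with $\log\det\Omega\in L^1$. Then $\Omega=O^*O$ almost everywhere, for some $O\in(H^\infty)^{k\times k}$ whose determinant is outer.
\end{theorem}

\begin{theorem}\label{BLH}
Let $\mathcal{M}$ be a closed subspace of $(L^2(\mT))^k$ with $z\mathcal{M}\subset\mathcal{M}$ and $\bigcap_{j\geq0}z^j\mathcal{M}=\{0\}$. Then $\mathcal{M}=V(H^2)^{k'}$ for some $k'\leq k$ and some measurable $k\times k'$ matrix function $V$ that is isometric almost everywhere.
\end{theorem}

\section{A Schwarz lemma for subspaces}\label{secschwarz}

The next lemma says that a holomorphic family of subspaces that stays close to one of its members must move slowly. It is essential that the estimate does not depend on $\|S\|$. Since our subspaces need not be complemented, we cannot write them as graphs of operators and apply the ordinary Schwarz lemma. We work in a Bergman space instead.

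\begin{lemma}\label{schwarz}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $K$ be a closed subspace of a complex Banach space $W$, let $S$ be a bounded operator on $W$ with $S^2=0$, and put $K_t=(1+tS)K$. If $\delta(K_t,K)\leq\varepsilon_0$ for all $t\in\mD$, then
\[
\delta(K,K_t)\leq26|t|\qquad(t\in\mD).
\]
\end{lemma}

\begin{proof}
Let $dA$ be normalized area measure on $\mD$. Let $\mathcal{B}$ be the Banach space of holomorphic functions $u:\mD\to W$ with $\|u\|_1=\int_\mD\|u\|\,dA<\infty$. By the mean value property,
\begin{equation}\label{meanvalue}
\|u(0)\|\leq\|u\|_1,\qquad \|u(t)\|\leq4\|u\|_1\quad(|t|\leq1/2).
\end{equation}
For an integrable function $v:\mD\to W$, put
\[
(Pv)(t)=2\int_\mD\frac{1-|\zeta|^2}{(1-t\overline\zeta)^3}\,v(\zeta)\,dA(\zeta).
\]
This weighted Bergman kernel reproduces integrable holomorphic functions, and
\[
\kappa:=\sup_{\zeta\in\mD}\,2(1-|\zeta|^2)\int_\mD\frac{dA(t)}{|1-t\overline\zeta|^3}<\infty;
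\]
see \cite[Chapter 1]{HKZ}. Thus $Pv\in\mathcal{B}$, $\|Pv\|_1\leq\kappa\|v\|_1$, and $Pu=u$ for $u\in\mathcal{B}$. If $v$ takes its values in $K$, then so does $Pv$. We set $\varepsilon_0=1/(20\kappa)$.

For $0\leq\rho\leq1$, consider the closed subspace
\[
\calK_\rho=\{u\in\mathcal{B}:u(t)\in K_{\rho t}\text{ for all }t\in\mD\}.
\]
As $S^2=0$, multiplication by $1+(\rho'-\rho)tS$ maps $\calK_\rho$ onto $\calK_{\rho'}$. So $\widehat\delta(\calK_\rho,\calK_{\rho'})\leq|\rho-\rho'|\,\|S\|$. Hence $\beta(\rho):=\delta(\calK_0,\calK_\rho)$ is a continuous function of $\rho$, with $\beta(0)=0$.

Let $u\in\calK_\rho$ with $\|u\|_1\leq1$, and let $\eta>0$. By hypothesis, $\int_\mD\dist(u(t),K)\,dA\leq\varepsilon_0$. Approximate $u$ by a simple function, and replace each value of the latter by a nearly closest point of $K$. This gives a $K$-valued function $v$ with $\|u-v\|_1\leq\varepsilon_0+\eta$. Then $Pv\in\calK_0$ and $\|u-Pv\|_1=\|P(u-v)\|_1\leq\kappa(\varepsilon_0+\eta)$. Consequently
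\[
\delta(\calK_\rho,\calK_0)\leq\alpha:=1/20\qquad(0\leq\rho\leq1).
\]

Next we estimate $\beta=\beta(\rho)$. Let $x\in\calK_0$ with $\|x\|_1\leq1$, and let $\eta>0$. Choose $u\in\calK_\rho$ with $\|x-u\|_1\leq\beta+\eta$. Since $\|u\|_1\leq2+\eta$, there is an $x'\in\calK_0$ with $\|u-x'\|_1\leq2\alpha+2\eta$. As $x-x'\in\calK_0$, we obtain
\[
\dist(x,\calK_\rho)\leq\dist(x-x',\calK_\rho)+\|x'-u\|_1\leq\beta(\beta+2\alpha+3\eta)+2\alpha+2\eta.
\]
Thus $\beta\leq\beta^2+4\alpha=\beta^2+1/5$, which excludes the value $\beta=1/2$. By continuity, $\beta(1)<1/2$.

Now let $k\in K$, and regard it as a constant function in $\calK_0$. There is a $u_1\in\calK_1$ with $\|k-u_1\|_1\leq\|k\|/2$. Then $\|u_1\|_1\leq3\|k\|/2$, and $k-u_1(0)$ is an element of $K$ of norm at most $\|k\|/2$. Repeating the construction with this element and summing the resulting series, we get $u\in\calK_1$ with $u(0)=k$ and $\|u\|_1\leq3\|k\|$. By \eqref{meanvalue}, $\|u(t)-k\|\leq13\|k\|$ for $|t|\leq1/2$. The ordinary Schwarz lemma now gives $\|u(t)-k\|\leq26|t|\,\|k\|$ for these $t$. Since $u(t)\in K_t$, this proves the assertion for $|t|\leq1/2$. For larger $|t|$ it follows from $\delta\leq1$.
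\end{proof}

\section{The closure of a finitely generated ideal}\label{secclosure}

The following proposition is the common source of Theorems~\ref{thmcoh} and \ref{thmgcd}.

\begin{proposition}\label{key}
Let $R$ be a separable Banach algebra, and let $I$ be a finitely generated ideal with closure $J$. Suppose that $(I:g)$ is finitely generated for every $g\in J$. Then $(I:J)$ is closed in $R$, and $(I:J)=(I:g)$ for some $g\in J$.
\end{proposition}

\begin{proof}
Let $W=I\oplus R$ with the norm $\|(x,y)\|=|x|_I+\|y\|$. This is a separable Banach $R$-module. For $g\in J$, consider the graph
\[
K(g)=\{(x,y)\in W:x=yg\}.
\]
The set $\{(g,k)\in J\times W:k\in K(g)\}$ is closed. Each $K(g)$ is isomorphic to $(I:g)$ as a module, so it is closed and finitely generated.

For $h\in I$, define $S_h(x,y)=(yh,0)$. This operator on $W$ depends linearly on $h$, and $S_h^2=0$, $\|S_h\|\leq|h|_I$. For $f\in J$ and $h\in I$ we have
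\begin{equation}\label{shift}
(I:f+h)=(I:f),\qquad K(f+h)=(1+S_h)K(f),\qquad \widehat\delta\big(K(f),K(f+h)\big)\leq|h|_I.
\end{equation}
Let $\varepsilon=\varepsilon_0/3$, with $\varepsilon_0$ as in Lemma~\ref{schwarz}.

\medskip

\noindent{\bf Step 1: Countably many graphs approximate all of them.}
For $m,C\in\mathbb{N}$, consider the tuples $(k_1,\dots,k_m)\in W^m$ that generate a closed submodule for which \eqref{omt} holds with the constant $C$. If two such tuples satisfy $\max_j\|k_j-k_j'\|\leq\varepsilon/C$, then the submodules they generate have gap at most $\varepsilon$. Every subset of $W^m$ is separable. Hence there are closed subspaces $N_1,N_2,\dots$ of $W$ such that the sets
\[
\mathcal{E}_n=\{g\in J:\widehat\delta(K(g),N_n)\leq\varepsilon\}
\]
cover $J$. By \eqref{triangle}, $\delta(K(f),K(f'))\leq\varepsilon_0$ whenever $f,f'$ lie in the same $\mathcal{E}_n$.

\medskip

\noindent{\bf Step 2: A coset on which the graph hardly moves.}
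The set of $g$ with $\delta(K(g),N_n)>\varepsilon$ is the projection to $J$ of the Borel set
\[
\{(g,k):k\in K(g),\ \dist(k,N_n)>\varepsilon\|k\|\},
\]
so it is analytic. If $(v_j)$ is dense in the unit ball of $N_n$, then the set of $g$ with $\delta(N_n,K(g))\leq\varepsilon$ equals
\[
\bigcap_{j,l\geq1}\{g:\|k-v_j\|<\varepsilon+1/l\text{ for some }k\in K(g)\},
\]
which is analytic too. Analytic subsets of a Polish space have the Baire property \cite[Section 21]{Ke}, and hence so does each $\mathcal{E}_n$. Therefore there are an index $n$ and a nonempty open set $U\subset J$ such that $U\setminus\mathcal{E}_n$ is meagre in $J$.

Let $\mathcal{D}$ be a countable subset of $I$ that is dense for the range norm. Choose $g\in U$ outside the meagre set $\bigcup_{h\in\mathcal{D}}\big((U\setminus\mathcal{E}_n)-h\big)$. Then $g+h\in\mathcal{E}_n$ whenever $h\in\mathcal{D}$ and $g+h\in U$. By the last part of \eqref{shift} and the continuity of $\delta$, the same holds for every $h\in I$ with $g+h\in U$.

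Put $\Gamma=g+I$, which is dense in $J$. We have found an $r>0$ such that
\begin{equation}\label{small}
\delta(K(f),K(f'))\leq\varepsilon_0\quad\text{for all }f,f'\in\Gamma\text{ with }\|f-g\|<2r,\ \|f'-g\|<2r.
\end{equation}

\medskip

\noindent{\bf Step 3: A Lipschitz estimate.}
With $L=26/r$, we claim that
\begin{equation}\label{lip}
\delta(K(f),K(f'))\leq L\|f-f'\|\quad\text{for all }f,f'\in\Gamma\text{ with }\|f-g\|<r,\ \|f'-g\|<r.
\end{equation}
We may assume that $0<\|f-f'\|<r$. Put $h=r(f'-f)/\|f'-f\|\in I$. For $t\in\mD$ we have $(1+tS_h)K(f)=K(f+th)$ and $\|f+th-g\|<2r$. By \eqref{small}, Lemma~\ref{schwarz} applies to $K(f)$ and $S_h$. Taking $t=\|f'-f\|/r$ gives \eqref{lip}.

Note that \eqref{lip} involves the norm of $R$, whereas \eqref{shift} involves the stronger range norm. This allows us to pass from $\Gamma$ to the coset $I$ itself.

\medskip

\noindent{\bf Step 4: Comparison with an element of $I$.}
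Choose $a\in I$ with $\|a-g\|<r/2$, and put $c=1+|a|_I$. Fix $\eta\in(0,r/2)$ so small that $\theta:=e^{4L\eta}-1$ satisfies $(c+1)\theta\leq1/2$.

Let $f\in\Gamma$ with $\|f-a\|\leq\eta$, and let $k=(x,y)\in K(f)$. Put $f_0=f$, and for $j\geq1$ choose $f_j\in\Gamma$ with $\|f_j-a\|\leq2^{-j}\eta$. Starting from $k_0=k$, we can use \eqref{lip} to choose $k_j\in K(f_j)$ with
\[
\|k_{j+1}-k_j\|\leq2^{1-j}L\eta\,\|k_j\|\qquad(j\geq0).
\]
Then
\[
\sum_{j\geq0}\|k_{j+1}-k_j\|\leq\Big(\prod_{j\geq0}(1+2^{1-j}L\eta)-1\Big)\|k\|\leq\theta\|k\|.
\]
So $k_j$ converges to some $k_\infty=(x_\infty,y_\infty)\in K(a)$, and $\|k_\infty-k\|\leq\theta\|k\|$. Since $x_\infty=y_\infty a$ and $a\in I$, we have $\|k_\infty\|\leq c\|y_\infty\|$. It follows that $\|k\|\leq c\|y\|+(c+1)\theta\|k\|$, and so $\|k\|\leq2c\|y\|$. As $(I:f)=(I:g)$, we have proved that
\begin{equation}\label{bounded}
|yf|_I+\|y\|\leq2c\|y\|\quad\text{for all }y\in(I:g)\text{ and all }f\in\Gamma\text{ with }\|f-a\|\leq\eta.
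\end{equation}

Fix $f\in\Gamma$ with $\|f-a\|\leq\eta/2$. By \eqref{bounded}, the projection $K(f)\to R$, $(x,y)\mapsto y$, is bounded below. Hence its range $(I:g)$ is closed. Next, apply \eqref{bounded} to $f$ and to $f+h$, where $h\in I$ and $\|h\|\leq\eta/2$. Subtracting and rescaling, we obtain
\[
|yh|_I\leq\frac{8c}{\eta}\,\|y\|\,\|h\|\qquad(y\in(I:g),\ h\in I).
\]
So if $h_j\in I$ converge in $R$ to $e\in J$, then $(yh_j)$ is a Cauchy sequence for the range norm, and therefore $ye\in I$. Thus $(I:g)\subset(I:J)$. The reverse inclusion holds because $g\in J$.
\end{proof}

\section{Separable coherent algebras are finite-dimensional}\label{seccoh}

We prove Theorem~\ref{thmcoh} in two stages. Only the first one uses separability.

\begin{proposition}\label{closed}
In a separable coherent Banach algebra $R$, every finitely generated ideal is closed.
\end{proposition}

\begin{proof}
Let $I$ be a finitely generated ideal with closure $J$, and put $\fc=(I:J)$. By Proposition~\ref{key} and coherence, $\fc$ is closed and finitely generated. We must show that $\fc=R$.

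We construct $g_1,g_2,\dots\in J$ such that the ideals $I_0=I$ and $I_n=I+Rg_1+\dots+Rg_n$ satisfy
\begin{equation}\label{chain}
(I_n:J)=(I_n:g_{n+1})=\fc\qquad(n\geq0).
\end{equation}
Suppose that $g_1,\dots,g_n$ have been chosen and that $(I_n:J)=\fc$. The closure of $I_n$ is $J$, so Proposition~\ref{key} gives $g_{n+1}\in J$ with $(I_n:g_{n+1})=\fc$. It remains to check that $(I_{n+1}:J)\subset\fc$, the opposite inclusion being clear. The map
\[
\pi:I_{n+1}\to R/\fc,\qquad \pi(x+rg_{n+1})=r+\fc\quad(x\in I_n,\ r\in R),
\]
is well defined and has kernel $I_n$. Since $\fc$ is closed, $R/\fc$ is a Banach space, and $\pi$ is continuous for the range norm of $I_{n+1}$. Let $y\in(I_{n+1}:J)$. By the closed graph theorem, multiplication by $y$ is continuous from $J$ into $I_{n+1}$ with its range norm. So $e\mapsto\pi(ye)$ is continuous on $J$. It vanishes on the dense subspace $I$, and hence on $J$. Thus $yJ\subset I_n$, that is, $y\in\fc$. This completes the construction.

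The module $M=(I:\fc)/I$ is annihilated by $\fc$, and it is finitely generated by coherence. It contains $J/I$. The classes of $g_1,g_2,\dots$ in $M$ are linearly independent over $R/\fc$. Indeed, suppose that $r_1g_1+\dots+r_ng_n\in I$. Then $r_n\in\fc$ by \eqref{chain}, so $r_ng_n\in I$, and we can continue downwards.

Over a nonzero commutative ring, a module with $m$ generators cannot contain $m+1$ linearly independent elements. Otherwise these would lift to $m+1$ independent elements of a free module of rank $m$, which is impossible \cite[Section 1D]{La}. Hence $R/\fc$ is the zero ring.
\end{proof}

The first step of the next proof is an infinite-dimensional version of an observation of Flanders \cite{Fl} on matrices of maximal rank in a linear space. The second step follows the standard treatment of semi-regular operators; see \cite{Mu}.

\begin{proposition}\label{findim}
A coherent Banach algebra $R$ in which every principal ideal is closed is finite-dimensional.
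\end{proposition}

\begin{proof}
Let $\varphi$ be a character in the Shilov boundary of $R$, and let $\fm=\ker\varphi$. By Theorem~\ref{FT}, it suffices to prove that $\fm$ is finitely generated. Suppose that it is not. Then for every finitely generated ideal $I$, every $y\in R$ and every $k\geq1$,
\begin{equation}\label{nosocle}
\fm^ky\subset I\quad\Longrightarrow\quad y\in I.
\end{equation}
For $k=1$ this holds because $(I:y)$ is finitely generated and contains $\fm$, so that it equals $R$. The general case follows by induction.

\medskip

\noindent{\bf Step 1: Choice of an element of $\fm$.}
As principal ideals are closed, $\fm$ is the union over $C\in\mathbb{N}$ of the sets
\[
\mathcal{F}_C=\{g\in\fm:\dist(x,\Ann(g))\leq C\|gx\|\text{ for all }x\in R\}.
\]
By Baire's theorem, there are $C$ and $g\in\mathcal{F}_C$ such that $\mathcal{F}_C$ is dense in a neighbourhood of $g$ in $\fm$. We claim that
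\begin{equation}\label{semireg}
\Ann(g)\subset g^kR\qquad(k\geq1).
\end{equation}
Let $y\in\Ann(g)$, and let $e\in\fm$ be such that $g+e\in\mathcal{F}_C$. Then $\dist(y,\Ann(g+e))\leq C\|e\|\,\|y\|$. Every $y'\in\Ann(g+e)$ satisfies $e^ky'=(-g)^ky'\in g^kR$. Hence
\[
\dist(e^ky,g^kR)\leq C\|e\|^{k+1}\|y\|.
\]
By continuity, this holds for all sufficiently small $e\in\fm$. Replace $e$ by $te$, divide by $t^k$, and let $t\downarrow0$. Since $g^kR$ is closed, we find that $e^ky\in g^kR$ for all $e\in\fm$. By polarization, $\fm^ky\subset g^kR$. Now \eqref{nosocle} gives \eqref{semireg}.

\medskip

\noindent{\bf Step 2: Powers of $g$.}
First, $\Ann(g^n)\subset g^kR$ for all $n,k\geq1$. Assume this for some $n$, and let $g^{n+1}x=0$. By \eqref{semireg}, $g^nx=g^{n+k}b$ for some $b\in R$. So $x-g^kb\in\Ann(g^n)\subset g^kR$, and $x\in g^kR$. Taking $k=n$, we see that every element of $\Ann(g^n)$ has square zero.

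Second, for each $n\geq0$ and $v\in g^nR$ there is an $x\in R$ with
\begin{equation}\label{divide}
g^nx=v,\qquad \|x\|\leq(2C)^n\|v\|.
\end{equation}
This is trivial for $n=0$. Let $n\geq1$ and $v=g^nb$. As $g\in\mathcal{F}_C$, there is a $v_1$ with $gv_1=v$ and $\|v_1\|\leq2C\|v\|$. Since $v_1-g^{n-1}b\in\Ann(g)$, \eqref{semireg} shows that $v_1\in g^{n-1}R$. We can therefore apply the induction hypothesis to $v_1$.

\medskip

\noindent{\bf Step 3: The contradiction.}
Let $h\in R$, and apply \eqref{divide} to $v=g^nh^n$. The element $x-h^n$ lies in $\Ann(g^n)$, so it is nilpotent. Writing $\rho$ for the spectral radius, we get $\rho(h)^n=\rho(x)\leq(2C)^n\|(gh)^n\|$. Letting $n\to\infty$ gives
\[
\rho(h)\leq2C\rho(gh)\qquad(h\in R).
\]
The characters $\psi$ with $|\psi(g)|<1/(4C)$ form an open neighbourhood of $\varphi$. As $\varphi$ lies in the Shilov boundary, there is an $h$ with $\rho(h)=1$ such that $|\psi(h)|<1$ for all $\psi$ outside this neighbourhood. For large $j$ we then have $\rho(gh^j)\leq1/(4C)$ and $\rho(h^j)=1$. This contradicts the last displayed inequality.
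\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmcoh}]
A finite-dimensional algebra is Noetherian, and hence coherent. The converse follows from Propositions~\ref{closed} and \ref{findim}.
\end{proof}

\begin{remark}\label{sharp}
Separability cannot be omitted from Theorem~\ref{thmcoh}, as $H^\infty$ shows. Nor can commutativity. For any Banach space $X$, the triangular Banach algebra
$\left(\begin{smallmatrix}\mC&X\\0&\mC\end{smallmatrix}\right)$
is hereditary, and hence left and right coherent. Finally, the theorem does not extend to Fr\'echet algebras, since the entire functions form a B\'ezout domain.
\end{remark}

\section{The only separable GCD algebra is $\mC$}\label{secgcd}

\begin{proof}[Proof of Theorem~\ref{thmgcd}]
The field $\mC$ is a GCD domain. Conversely, let $R$ be a separable Banach algebra that is a GCD domain. Let $0\neq a\in R$, and let $J$ be the closure of $aR$. All the ideals $(aR:g)$ are principal. So Proposition~\ref{key} shows that $(aR:J)$ is a closed principal ideal $bR$. It contains $a$, and hence $b\neq0$.

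Multiplication by $b$ is injective and has closed range, so $\|h\|\leq C_1\|bh\|$ for all $h\in R$. The linear map $J\to R$, $e\mapsto be/a$, has closed graph, and is therefore bounded. Evaluating it at $e=ah$, we get $\|bh\|\leq C_2\|ah\|$. Thus $\|h\|\leq C_1C_2\|ah\|$, and $a$ is not a topological divisor of zero.

If $f\in R$ and $\lambda$ is a boundary point of the spectrum of $f$, then $f-\lambda$ is a topological divisor of zero. By the above, $f=\lambda$.
\end{proof}

\section{Corona theorem for $\Hae$}\label{seccorona}

Let $E\subset\mT$ be a nonempty closed set of measure zero. We denote by $H_E$ the algebra of functions in $H^\infty$ that extend continuously to $\overline\mD\setminus E$. Clearly $H_E\subset\Hae$.

By a theorem of Fatou \cite[Chapter 6]{Ho}, there is a $w\in A(\mD)$ with $\operatorname{Re}w\geq0$ whose zero set in $\overline\mD$ is exactly $E$. Put
\begin{equation}\label{un}
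u_n=\frac{2^nw}{1+2^nw}\in A(\mD)\qquad(n\geq0).
\end{equation}
We have $|1+\lambda|\geq\max\{1,|\lambda|\}$ whenever $\operatorname{Re}\lambda\geq0$. Hence $\|u_n\|_\infty\leq1$ and $\|w-wu_n\|_\infty\leq2^{-n}$, and $u_n\to1$ on $\overline\mD\setminus E$. Let $e_0=u_0$ and, for $n\geq1$,
\[
e_n=u_n-u_{n-1}=\frac{2^{n-1}w}{(1+2^nw)(1+2^{n-1}w)}.
\]
For $n\geq1$ we have $|e_n|\leq\min\{2^n|w|,(2^n|w|)^{-1}\}$. So on $\overline\mD\setminus E$,
\begin{equation}\label{partition}
\sum_{n\geq0}e_n=1,\qquad\sum_{n\geq0}|e_n|\leq5,
\end{equation}
and both series converge uniformly on compact subsets of $\overline\mD\setminus E$.

The algebras $H_E$ and their corona theorem are classical; see \cite{De}. The following lemma is in the spirit of the approximation results of \cite{DGG}.

\begin{lemma}\label{approx}
Let $f_1,\dots,f_m\in\Hae$ and $\varepsilon>0$. There are a nonempty closed set $E\subset\mT$ of measure zero and a linear map $T:H^\infty\to H_E$ such that $T1=1$ and
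\[
\|f_j\,Tg-T(f_jg)\|_\infty\leq\varepsilon\|g\|_\infty\qquad(g\in H^\infty,\ 1\leq j\leq m).
\]
In particular, taking $g=1$, the union of the algebras $H_E$ is dense in $\Hae$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $(5+4\max_j\|f_j\|_\infty)\eta\leq\varepsilon$. The oscillation of $f_j$ at $\zeta\in\mT$ is the infimum, over all neighbourhoods $U$ of $\zeta$, of the diameter of $f_j(U\cap\mD)$. It is upper semicontinuous in $\zeta$ and vanishes almost everywhere. Let $E$ consist of the point $1$ and the points at which some $f_j$ has oscillation at least $\eta$. Then $E$ is closed and has measure zero.

Take the functions $e_n$ associated with $E$. The set $X_n=\{z\in\overline\mD:|e_n(z)|\geq2^{-n}\eta\}$ is compact and disjoint from $E$. Each of its points has a neighbourhood in which all the $f_j$ vary by less than $\eta$. By compactness there is an $r_n\in(0,1)$ such that $|f_j(z)-f_j(r_nz)|\leq\eta$ for all $z\in X_n\cap\mD$ and all $j$. Define
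\[
(Tg)(z)=\sum_{n\geq0}e_n(z)\,g(r_nz).
\]
By \eqref{partition}, $Tg\in H_E$ and $T1=1$. For $z\in\mD$, we separate the indices $n$ with $z\in X_n$ from the others and obtain
\[
\sum_{n\geq0}|e_n(z)|\,|f_j(z)-f_j(r_nz)|\leq5\eta+\sum_{n\geq0}2^{-n}\eta\cdot2\|f_j\|_\infty\leq\varepsilon.
\]
This gives the required estimate.
\end{proof}

\begin{corollary}\label{corona}
The corona theorem holds for $\Hae$.
\end{corollary}

\begin{proof}
Let $f_1,\dots,f_m\in\Hae$ satisfy $\inf\sum_j|f_j|>0$. Carleson's theorem \cite{Ca} gives $g_j\in H^\infty$ with $\sum_jf_jg_j=1$. Apply Lemma~\ref{approx} with $\varepsilon\sum_j\|g_j\|_\infty<1$. Then $\|\sum_jf_j\,Tg_j-1\|_\infty<1$, so $\sum_jf_j\,Tg_j$ is invertible in $\Hae$.
\end{proof}

\section{$\Hae$ is a coherent GCD domain}\label{secfree}

Over $H^\infty$, a basis of the kernel of a matrix is obtained from the Beurling--Lax--Halmos theorem; compare \cite{MVR,Q}. The basis is normalized to be isometric on $\mT$, and this normalization may destroy boundary continuity. We avoid the difficulty by normalizing with a locally constant weight. Two simple lemmas are needed.

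\begin{lemma}\label{quot}
If $f,g\in\Hae$, $g\neq0$ and $f/g\in H^\infty$, then $f/g\in\Hae$.
\end{lemma}

\begin{proof}
At almost every point of $\mT$ both $f$ and $g$ have limits, and the limit of $g$ is nonzero.
\end{proof}

\begin{lemma}\label{reflect}
Let $Q\in(H^\infty)^{k\times k}$ and $\zeta\in\mT$. Suppose that $Q^*Q$ equals a constant matrix $\Omega_0$ almost everywhere on an open arc containing $\zeta$, and that $|\det Q|$ is bounded away from zero in $\mD$ near $\zeta$. Then $Q$ extends holomorphically to a neighbourhood of $\zeta$.
\end{lemma}

\begin{proof}
The function $z\mapsto\big(Q(1/\overline z)^*\big)^{-1}\Omega_0$ is bounded and holomorphic for $|z|>1$ near $\zeta$. Its radial limits agree with those of $Q$ almost everywhere near $\zeta$. By Morera's theorem and dominated convergence, it is a holomorphic continuation of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmae}]
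The corona theorem is Corollary~\ref{corona}. Let $F\in(\Hae)^{l\times n}$, and let $k$ be the dimension of its kernel over the field of fractions $\mathbb{F}$ of $\Hae$. We may assume that $k\geq1$. Clearing denominators, choose $G\in(\Hae)^{n\times k}$ whose columns form a basis of this kernel over $\mathbb{F}$. Some $k\times k$ minor $\mu$ of $G$ is nonzero.

\medskip

\noindent{\bf Step 1: Removing the outer part.}
At almost every $\zeta\in\mT$, the matrix $G$ has an unrestricted limit $G(\zeta)$ of rank $k$. Each such $\zeta$ lies in an open arc on which
\[
\tfrac12G(\zeta)^*G(\zeta)\leq G^*G\leq2G(\zeta)^*G(\zeta)\quad\text{almost everywhere}.
\]
Countably many of these arcs cover almost all of $\mT$. Remove from each one the closures of its predecessors. We obtain an open set $U\subset\mT$ of full measure and a locally constant positive definite function $\Omega$ on $U$ with
\[
\tfrac12\Omega\leq G^*G\leq2\Omega\quad\text{almost everywhere}.
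\]
The function $\Omega$ is bounded, and $\det\Omega\geq2^{-k}|\mu|^2$ by the Cauchy--Binet formula. So $\log\det\Omega\in L^1$. Write $\Omega=O^*O$ as in Theorem~\ref{WM}.

The outer function $\det O$ has locally constant positive modulus on $U$. Since $\log|\det O|$ is the Poisson integral of its boundary values, $|\det O|$ is bounded away from zero near each point of $U$. By Lemma~\ref{reflect}, the entries of $O$ belong to $\Hae$. Put
\[
G_1=GO^{-1}=\frac{G\adj O}{\det O}.
\]
On $\mT$ we have $\frac12\leq G_1^*G_1\leq2$ almost everywhere. As $\det O$ is outer, the entries of $G_1$ lie in $H^\infty$. By Lemma~\ref{quot}, they lie in $\Hae$.

\medskip

\noindent{\bf Step 2: Removing the inner part.}
The space
\[
\mathcal{M}=\{v\in(L^2(\mT))^k:G_1v\in(H^2)^n\}
\]
is closed, satisfies $z\mathcal{M}\subset\mathcal{M}$, and contains $(H^2)^k$. If $v\in\bigcap_jz^j\mathcal{M}$, then $G_1v=0$, and so $v=0$. Thus $\mathcal{M}=V(H^2)^{k'}$ as in Theorem~\ref{BLH}. Since $\mathcal{M}$ contains the constant vectors, there is a matrix $\Xi$ with entries in $H^2$ such that $V\Xi$ is the $k\times k$ identity matrix. Hence $k'=k$, $V$ is unitary almost everywhere, and $\Xi=V^*$ has entries in $H^\infty$.

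The columns of $G_2:=G_1V$ are bounded and lie in $(H^2)^n$. So $G_2\in(H^\infty)^{n\times k}$ and $G_1=G_2\Xi$. Let $\mu_1\in\Hae$ be a nonzero $k\times k$ minor of $G_1$, and let $\mu_2$ be the corresponding minor of $G_2$. Then $\mu_1=\mu_2\det\Xi$. At almost every point of $\mT$ the function $\mu_1$ has a nonzero limit, and near such a point $|\det\Xi|$ is bounded away from zero. By Lemma~\ref{reflect}, the entries of $\Xi$ belong to $\Hae$. By Lemma~\ref{quot}, so do those of $G_2=G_1\adj\Xi/\det\Xi$.

\medskip

\noindent{\bf Step 3: The columns of $G_2$ form a basis.}
Since $G_2=GO^{-1}\Xi^{-1}$, its columns form a basis of the kernel of $F$ over $\mathbb{F}$. Let $x\in(\Hae)^n$ with $Fx=0$, and write $x=G_2b$ with $b\in\mathbb{F}^k$. As $G_2^*G_2\geq\frac12$ almost everywhere, the boundary function of $b$ is bounded. Moreover, $G_1Vb=x$ on $\mT$, so $Vb\in\mathcal{M}=V(H^2)^k$. Hence $b$ has the same boundary values as an element of $(H^\infty)^k$, and by uniqueness it equals that element. Lemma~\ref{quot} gives $b\in(\Hae)^k$. Thus the kernel of $F$ in $(\Hae)^n$ is free of rank $k$.

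\medskip

Coherence is the case $l=1$. A finitely generated projective module is the kernel of an idempotent matrix, so it is free. Finally, for nonzero $a,b\in\Hae$, the ideal $a\Hae\cap b\Hae$ is isomorphic to the kernel of the row $(a,-b)$, which is free of rank one. So this ideal is principal, and $\Hae$ is a GCD domain.
\end{proof}

\section{Minimality of $\Hae$}\label{secmin}

In this section $R$ is a closed algebra with $A(\mD)\subset R\subset H^\infty$. Fix a nonempty closed set $E\subset\mT$ of measure zero, and let $w$ and $u_n$ be as in \eqref{un}. Put
\[
B=\{p\in H^\infty:wp\in R\},\qquad D_p=\{y\in R:yp\in R\}\quad(p\in B).
\]
Then $B$ contains $R$ and $H_E$. The ideal $D_p$ of denominators of $p$ is closed and contains $w$, and $D_p=(wR:wp)$. Ideals of denominators are the usual tool for proving noncoherence \cite{MR,FS,Mo}. Here we use them to force functions into $R$.

\begin{lemma}\label{denom}
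The set $B$ is a closed subalgebra of $H^\infty$. If $p\in B$ and $D_p$ is generated by $d_1,\dots,d_m$, then $\inf_\mD\max_j|d_j|>0$.
\end{lemma}

\begin{proof}
Clearly $B$ is a closed subspace. If $p\in B$, then $u_np=2^n(1+2^nw)^{-1}wp\in R$, that is, $u_n\in D_p$. For $p,q\in B$, the function $wpq$ is the uniform limit of $(wp)(u_nq)\in R$. Hence $pq\in B$.

Since $D_p$ is closed and $\|u_n\|_\infty\leq1$, \eqref{omt} gives a constant $C$ with $|u_n(z)|\leq C\max_j|d_j(z)|$ for all $n$ and all $z\in\mD$. Letting $n\to\infty$, we get $\max_j|d_j(z)|\geq1/C$.
\end{proof}

A function that is invertible in $H^\infty$ need not be invertible in $R$. The next lemma will let us overcome this in case (a) of Theorem~\ref{thmmin}.

\begin{lemma}\label{exp}
Let $d,x,y\in R$. If $1/d\in H^\infty$ and $x=y\exp(1/d)$, then $y/d\in R$ and $x/d\in R$.
\end{lemma}

\begin{proof}
Let $C=\|1/d\|_\infty$. Expanding the exponential, we have for $k\geq1$
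\[
k!\,d^{k-1}x-\sum_{j=0}^{k-1}\frac{k!}{j!}\,y\,d^{k-1-j}=\frac yd+\sum_{i\geq1}\frac{k!}{(k+i)!}\,\frac{y}{d^{i+1}}.
\]
The left side belongs to $R$. Since $(k+i)!/k!\geq(k+1)(i-1)!$, the last sum has norm at most $\|y\|_\infty C^2e^C/(k+1)$. Letting $k\to\infty$, we get $y/d\in R$. The same argument applied to $y=x\exp(-1/d)$ gives $x/d\in R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmin}]
By Lemma~\ref{approx} and the closedness of $R$, it suffices to show that $H_E\subset R$ for every $E$. Let $p\in H_E$.

\medskip

\noindent{\bf Case (a).}
The ideal $D_p$ is principal, say $D_p=dR$. By Lemma~\ref{denom}, $1/d\in H^\infty$. As $w\in D_p$, we have $w/d\in R$, so $1/d\in B$. Since $B$ is a Banach algebra, $q:=\exp(1/d)$ belongs to $B$.

The ideal $D_q$ is also principal, say $D_q=yR$, and $y\neq0$ because $w\in D_q$. Apply Lemma~\ref{exp} with $x=yq\in R$. It shows that $y/d$ and $(y/d)q$ lie in $R$, that is, $y/d\in D_q=yR$. Cancelling $y$, we get $1/d\in R$. As $dp\in R$, it follows that $p\in R$.

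\medskip

\noindent{\bf Case (b).}
By coherence, $D_p$ has finitely many generators. By Lemma~\ref{denom} they satisfy the corona condition, so $D_p=R$. Thus $1\in D_p$, which means that $p\in R$.
\end{proof}

We finish with a consequence that needs no corona hypothesis. It contains the noncoherence and the failure of the GCD property that were proved for $A_0+AP_+$ in \cite{FS}.

\begin{corollary}
Let $R$ be a closed algebra with $A(\mD)\subset R\subset H^\infty$. Suppose that there is a point $\zeta\in\mT$ at which every function in $R$ has an unrestricted limit. Then $R$ is neither coherent nor a GCD domain.
\end{corollary}

\begin{proof}
Take $E=\{\zeta\}$ and $p(z)=\exp\big((z+\zeta)/(z-\zeta)\big)\in H_E$. If $R$ were coherent or a GCD domain, then $D_p$ would be finitely generated. By Lemma~\ref{denom}, one of its generators $d$ would have a nonzero limit at $\zeta$. Then $p=(dp)/d$ would have a limit at $\zeta$, which it does not.
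\end{proof}

\begin{thebibliography}{99}

\bibitem{Am} E. Amar. Non coh\'erence de certains anneaux de fonctions holomorphes. \emph{Illinois J. Math.}, 25:68--73, 1981.

\bibitem{Ca} L. Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math. (2)}, 76:547--559, 1962.

\bibitem{Ch} S.U. Chase. Direct products of modules. \emph{Trans. Amer. Math. Soc.}, 97:457--473, 1960.

\bibitem{DZ} H.G. Dales and W. \.Zelazko. Generators of maximal left ideals in Banach algebras. \emph{Studia Math.}, 212:173--193, 2012.

\bibitem{DGG} A.M. Davie, T.W. Gamelin and J. Garnett. Distance estimates and pointwise bounded density. \emph{Trans. Amer. Math. Soc.}, 175:37--68, 1973.

\bibitem{De} J. D\'etraz. Alg\`ebres de fonctions analytiques dans le disque. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 3:313--352, 1970.

\bibitem{FT} A.V. Ferreira and G. Tomassini. Finiteness properties of topological algebras. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 5:471--488, 1978.

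\bibitem{Fl} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37:10--16, 1962.

\bibitem{FS} M. Frentz and A. Sasane. A subalgebra of the Hardy algebra relevant in control theory and its algebraic-analytic properties. arXiv:1305.1452, 2013.

\bibitem{Ga} J.B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{GR} H. Grauert and R. Remmert. \emph{Analytische Stellenalgebren}. Springer, 1971.

\bibitem{HKZ} H. Hedenmalm, B. Korenblum and K. Zhu. \emph{Theory of Bergman Spaces}. Springer, 2000.

\bibitem{He} H. Helson. \emph{Lectures on Invariant Subspaces}. Academic Press, 1964.

\bibitem{Hi} M. Hickel. Noncoh\'erence de certains anneaux de fonctions holomorphes. \emph{Illinois J. Math.}, 34:515--525, 1990.

\bibitem{Ho} K. Hoffman. \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.

\bibitem{Ka} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

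\bibitem{Ke} A.S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{La} T.Y. Lam. \emph{Lectures on Modules and Rings}. Springer, 1999.

\bibitem{MVR} W.S. McVoy and L.A. Rubel. Coherence of some rings of functions. \emph{J. Funct. Anal.}, 21:76--87, 1976.

\bibitem{Mo} R. Mortini. Noncoherent uniform algebras in $\mC^n$. arXiv:1606.05568, 2016.

\bibitem{MR} R. Mortini and M. von Renteln. Ideals in the Wiener algebra $W^+$. \emph{J. Austral. Math. Soc. Ser. A}, 46:220--228, 1989.

\bibitem{MRu} R. Mortini and R. Rupp. The B\'ezout properties for some classical function algebras. \emph{Indag. Math.}, 24:229--253, 2013.

\bibitem{MS} R. Mortini and A. Sasane. Noncoherence of some rings of holomorphic functions in several variables as an easy consequence of the one-variable case. \emph{Arch. Math.}, 101:525--529, 2013.

\bibitem{Mu} V. M\"uller. \emph{Spectral Theory of Linear Operators and Spectral Systems in Banach Algebras}. Second edition, Birkh\"auser, 2007.

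\bibitem{Q} A. Quadrat. The fractional representation approach to synthesis problems: an algebraic analysis viewpoint. I. (Weakly) doubly coprime factorizations. \emph{SIAM J. Control Optim.}, 42:266--299, 2003.

\bibitem{vR} M. von Renteln. Hauptideale und \"aussere Funktionen im Ring $H^\infty$. \emph{Arch. Math.}, 28:519--524, 1977.

\bibitem{Sas} A. Sasane. Noncoherence of a causal Wiener algebra used in control theory. \emph{Abstr. Appl. Anal.}, 2008.

\bibitem{ST} A.M. Sinclair and A.W. Tullo. Noetherian Banach algebras are finite dimensional. \emph{Math. Ann.}, 211:151--153, 1974.

\bibitem{WM} N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.}, 98:111--150, 1957.

\end{thebibliography}

\end{document}
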